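\documentclass[preprint,12pt]{elsarticle}

\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\arh}{\textsc{arh}}
\newcommand{\carh}{\textsc{carh}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\renewcommand{\thelem}{B.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumptions}

\begin{document}

\begin{frontmatter}

\title{Conditional Autoregressive Hilbertian processes\\ are identifiable without their covariate}
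\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Conditional Autoregressive Hilbertian process (\carh), a continuous covariate selects the mean and the operator that carry one curve to the next. In applications it is seldom known what this covariate should be.

We show that the curves alone identify the model. Their law determines the family of operators, the law of the whole hidden sequence of regimes, and the law of the noise. Nothing is parametric, and the hidden sequence is only assumed to be stationary. For a covariate of finite dimension, it suffices that the operators of any two regimes differ by an operator of large enough rank. For a covariate that is itself a curve, we find the exact threshold. Suppose that the regimes have metric entropy $O(\delta^{-\beta})$, and that no difference of two regime operators, composed with the square root of the noise covariance, lies in the Schatten class of order $p$. Then identification is guaranteed if and only if $p>2\beta/(2+\beta)$.

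A minimum distance estimator is strongly consistent from one ergodic trajectory. In particular, the smallest prediction error that exogenous information can deliver is estimable before any covariate has been chosen.
\end{abstract}

\begin{keyword}
Functional Data \sep Identifiability \sep Hidden covariate \sep Random coefficients \sep Deconvolution
\MSC 62M10 \sep 62G05 \sep 62R10
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $Z=(Z_k,k\in\Z)$ be a sequence of random curves, seen as elements of a real separable Hilbert space $H$. The reference model for forecasting such a sequence is the Autoregressive Hilbertian process (\arh), $Z_k=\rho Z_{k-1}+\epsilon_k$; see Bosq \cite{bosq}, and Mas and Roche \cite{masroche} for the recent minimax theory. One operator is not enough when the dynamics respond to external conditions. Guillas \cite{guillas} therefore let the operator be drawn at random from two regimes. Cugliari \cite{cugliari} let it vary with a continuous covariate $V=(V_k,k\in\Z)$, which gives the Conditional \arh{} process (\carh)
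\begin{equation}\label{eq:carh}
 Z_k=a_{V_k}+\rho_{V_k}(Z_{k-1}-a_{V_k})+\epsilon_k,\qquad k\in\Z.
\end{equation}

The estimators of \cite{cugliari} take $V$ as given. In the application made there, $Z_k$ is a daily electricity load and $V_k$ is one numerical summary of the day's temperatures, and the author points out that the right coding of temperature is not known. This raises a question that comes before estimation. Is there a right covariate at all, or can two different families of operators, driven by two different covariates, produce the same curves?

There are reasons to expect ambiguity. A transition shows the random operator acting on one vector only, and in the plane a uniform rotation and a uniform reflection have the same effect in law on every vector. Variation of the mean can be confused with the noise, whose law is unknown. Finally, as soon as $V$ is serially dependent, the regime $V_k$ depends on the regressor $Z_{k-1}$ in an unknown way.

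With finitely many regimes, much is known. Nonparametric hidden Markov models are identified in \cite{gcr,ahl}, mixtures of regressions with an unknown error law in \cite{hunter}, and switching autoregressions in \cite{balsells}. With a continuum of hidden states, the results of \cite{huschennach,hushum} assume that certain conditional expectation operators are injective. Gassiat, Le Corff and Leh\'ericy \cite{gll20,gll22} avoid such assumptions in translation models, where the hidden state is added to an unknown noise, but there the state does not act on the past. In regression with random coefficients independent of the regressor, the law of the coefficients is identified for a scalar response \cite{beranhall,beranmillar}. For several responses with a common regressor, which is our situation, Masten \cite{masten} showed that their joint law is in general not identified.

In this paper we prove that \eqref{eq:carh} is identified from the law of $Z$ when the differences between regimes are large compared with the size of the set of regimes. The covariate may be any stationary process, the coding $v\mapsto(a_v,\rho_v)$ is unknown, and so is the law of the noise. For a covariate of finite dimension, the size of a difference is its rank. For a covariate of infinite dimension, such as a whole temperature curve, it is a Schatten exponent, and we determine the exact threshold. To our knowledge these are the first identification results for autoregressions with a continuum of hidden regimes in which the family of operators, the hidden dynamics and the noise are all nonparametric.

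Three ideas are borrowed. Removing an unknown noise by multiplying characteristic functions goes back to Kotlarski \cite{kotlarski}, and its combination with analytic continuation is used in \cite{gll20,gll22}. The covering argument of Lemma \ref{lem:trans} comes from the embedding theorems of \cite{syc,huntkaloshin}. Lemma \ref{lem:rigid} is a nonlinear counterpart of Larson's theorem \cite{larson} on reflexive spaces of operators. The new step is a coupling of two copies of each of two competing models, in which every regime of one model is forced to select a single regime of the other (Proposition \ref{prop:step}).

Section \ref{sec:model} describes the model and the estimator. The results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:examples}. \ref{sec:lops} collects the facts that we quote, and \ref{sec:proofs} contains the proofs.

\section{The \carh{} process with a hidden covariate}\label{sec:model}

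\subsection{Preliminaries}

The dimension of $H$ may be finite or infinite. We write $\mathcal L$ for the bounded operators on $H$ and $\K_p$ for the Schatten class of order $p>0$ (see \ref{sec:lops}). A continuous affine map of $H$ is written $A(z)=c_A+\rho_Az$, with norm $\|A\|=\|c_A\|+\|\rho_A\|_{\mathcal L}$. For a compact set $\M$ of such maps, $\Nc(\M,\delta)$ is the least number of balls of radius $\delta$ that cover $\M$, and
\[
 \dim\M=\limsup_{\delta\to0}\frac{\ln\Nc(\M,\delta)}{\ln(1/\delta)}
\]
is its upper box dimension.

Given an orthonormal basis $(e_j)$, let $H_N$ be the span of its first $N$ vectors, with $H_N=H$ if $N\ge\dim H$, and let $P_N$ be the projector on $H_N$. We call a random element $X$ of $H$, or its law, \emph{regular} if for some basis and every $N$ the conditional law of $P_NX$ given $X-P_NX$ is absolutely continuous. Then $X$ almost surely avoids every Borel set that meets each translate of $H_N$ in a Lebesgue null set. A mixture of translates of a regular law is regular.

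In finite dimension, regular means having a density. Gaussian laws with a one-to-one covariance are regular. So are Karhunen--Lo\`eve series in a complete basis with positive eigenvalues and independent scores that have densities, and these may be bounded.

\subsection{The model}

The covariate enters \eqref{eq:carh} only through the affine map
\[
 A_k(z)=a_{V_k}+\rho_{V_k}(z-a_{V_k}),
\]
which we call the \emph{regime} at time $k$. When $\|\rho_{V_k}\|_{\mathcal L}<1$, the regime determines the pair $(a_{V_k},\rho_{V_k})$. Relabelling the covariate does not change the regimes, so their law is the most that one can hope to identify.

A \emph{model} is a pair $(\Lambda,Q)$ of the following kind.
\begin{enumerate}
\item $\Lambda$ is the law of a stationary sequence $(A_k,k\in\Z)$ with values in a compact \emph{regime set} $\M$, on which $\|\rho_A\|_{\mathcal L}\le M_\rho<1$.
\item $Q$ is a centered law on $H$ with $\sigma^2(Q)=\int\|z\|^2Q(dz)<\infty$.
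\end{enumerate}
The noise $(\epsilon_k)$ is i.i.d.\ with law $Q$ and independent of $(A_k)$. The observed process is the stationary solution of $Z_k=A_k(Z_{k-1})+\epsilon_k$, namely
\begin{equation}\label{eq:series}
 Z_k=\sum_{j\ge0}\rho_{A_k}\cdots\rho_{A_{k-j+1}}\,(c_{A_{k-j}}+\epsilon_{k-j}),
\end{equation}
as in \cite{guillas,cugliari}. Two models are \emph{equivalent} if they give the same law to $Z$. We say that a model has \emph{constant mean} if $a_v=a$ does not depend on $v$.

\subsection{Estimation of $\Lambda$ and $Q$}

Let $\mathfrak M$ be a family of regime sets that is compact for the Hausdorff distance. Let $\Theta$ consist of all models $\theta=(\Lambda,Q)$ with a regime set in $\mathfrak M$. This puts no further restriction on the hidden dynamics or on the noise.

Write $P^{(m)}_\theta$ for the law of $(Z_1,\dots,Z_m)$ under $\theta$, and $\widehat P_n^{(m)}$ for the empirical law of the blocks of $m$ consecutive curves in $Z_1,\dots,Z_n$. With $W_2$ the quadratic Wasserstein distance, set
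\[
 D_n(\theta)=\sum_{m=1}^n2^{-m}\min\bigl\{1,W_2(\widehat P_n^{(m)},P_\theta^{(m)})\bigr\}.
\]
The estimator $\widehat\theta_n=(\widehat\Lambda_n,\widehat Q_n)$ is any element of $\Theta$ with $D_n(\widehat\theta_n)\le\inf_\Theta D_n+1/n$. By separability it can be chosen measurably from a fixed countable subset of $\Theta$.

\section{Main results}\label{sec:main}

\subsection{Identification of the regimes and of the noise}

\begin{assumption}\label{ass:main}
One of the following two sets of conditions holds.
\begin{description}
\item[(R)] For some $d\ge0$:
\begin{description}
\item[size:] $\dim\M\le d$;
\item[noise:] $Q$ is regular;
\item[separation:] $\rank(\rho_A-\rho_B)>4d$ for all distinct $A,B\in\M$.
\end{description}
\item[(S)] For some $\beta>0$ and some $p>2\beta/(2+\beta)$:
\begin{description}
\item[size:] $\ln\Nc(\M,\delta)=O(\delta^{-\beta})$ as $\delta\to0$;
\item[noise:] $\epsilon_0=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, where $(e_j)$ is an orthonormal basis, $\lambda_j>0$, and the $\xi_j$ are independent and standardized, with uniformly bounded densities;
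\item[separation:] $(\rho_A-\rho_B)C^{1/2}\notin\K_p$ for all distinct $A,B\in\M$, where $C$ is the covariance operator of $\epsilon_0$.
\end{description}
\end{description}
\end{assumption}

The size condition in (R) holds whenever $V_0$ lies in a compact subset of some $\R^q$ and the coding is H\"older continuous. If all differences have infinite rank, the value of $d$ plays no role. For finitely many regimes one may take $d=0$, and separation just says that the operators are distinct. Conditions (S) are meant for a covariate that is a curve. The noise is regular in both cases.

\begin{thm}\label{thm:main}
Let $(\Lambda,Q)$ satisfy Assumptions \ref{ass:main}. Let $(\Lambda',Q')$ be an equivalent model whose regime set $\M'$ satisfies the same size condition.
\begin{enumerate}
\item There is a Borel map $\psi:\M'\to\M$ such that $(\psi(A'_k),k\in\Z)$ has law $\Lambda$, and there is a centered law $R$ such that $Q=Q'*R$. In particular $\sigma^2(Q')\le\sigma^2(Q)$.
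\item We have $(\Lambda',Q')=(\Lambda,Q)$ in each of the following cases:
\begin{enumerate}
\item $\sigma^2(Q')=\sigma^2(Q)$;
\item $\M'$ satisfies the same separation condition as $\M$;
\item $(\Lambda',Q')$ satisfies Assumptions \ref{ass:main} with the same $d$, or with the same $(\beta,p)$ and its own noise covariance.
\end{enumerate}
\end{enumerate}
\end{thm}

The second item is identifiability in the usual sense. The first describes the representations that are not separated. One can always enlarge the covariate with irrelevant variables, or move an independent bounded summand of the noise into the mean. Every representation of admissible size nevertheless contains the true regimes as a function of its own, and the true model is the only one with maximal noise variance.

In two cases no size condition is needed on the competing model, and half the rank suffices.

\begin{thm}\label{thm:const}
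Let $(\Lambda,Q)$ have constant mean and let the support of $Q$ contain $0$. Suppose that Assumptions \ref{ass:main} hold, with $4d$ replaced by $2d$ in (R). Then every equivalent model with constant mean equals $(\Lambda,Q)$. This remains true if the regime set of the second model is only separable instead of compact.
\end{thm}

When the regimes are independent, as in \cite{guillas}, the law of the noise may also depend on the regime in any way. The next statement applies to $Z_1=\rho Z_0+\eta$ with $X=Z_0$, where $\eta$ gathers the intercept and the noise.

\begin{thm}\label{thm:iid}
Let $X$ be regular. Let each of the pairs $(\rho,\eta)$ and $(\rho',\eta')$ be independent of $X$, with $\eta,\eta'$ in $H$ and $\rho,\rho'$ in a bounded separable subset of $\mathcal L$. Suppose that $\rho$ takes values in a compact set $\M$ with $\dim\M\le d$ and $\rank(A-B)>2d$ for all distinct $A,B\in\M$. If $(X,\rho X+\eta)\eqd(X,\rho'X+\eta')$, then $(\rho,\eta)\eqd(\rho',\eta')$.
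\end{thm}

Thus the failure of identification found in \cite{masten} disappears for coefficients that lie on a separated set of small dimension, even against unrestricted alternatives.

\subsection{Sharpness}

\begin{thm}\label{thm:sharp}
In each of the following cases there are two equivalent models with disjoint regime sets, i.i.d.\ regimes, compact operators, zero mean and the same Gaussian noise with a one-to-one covariance.
\begin{enumerate}
\item Both regime sets have dimension $1$, and within each all nonzero differences have rank $2$.
\item Given any $\beta>0$ and $0<p\le2\beta/(2+\beta)$, both models satisfy the size, noise and separation conditions of (S) with these values of $\beta$ and $p$.
\end{enumerate}
\end{thm}

So the range of $p$ in Theorems \ref{thm:main} and \ref{thm:const} is exact, including the endpoint. In the second item all nonzero differences have infinite rank, so the size condition cannot be removed from (R). The first item shows that the bound $2d$ in Theorems \ref{thm:const} and \ref{thm:iid} is exact for $d=1$. We do not know the best rank bound for larger $d$, nor whether $4d$ can be lowered in Theorem \ref{thm:main}.

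\subsection{Convergence of the estimator and choice of the covariate}

\begin{thm}\label{thm:cons}
Let the data come from a model $(\Lambda,Q)\in\Theta$ that satisfies Assumptions \ref{ass:main}, with $\Lambda$ ergodic. Suppose that every member of $\mathfrak M$ satisfies the same size and separation conditions. Then, almost surely,
\[
 \widehat\Lambda_n\to\Lambda\ \text{ weakly}\qquad\text{and}\qquad W_2(\widehat Q_n,Q)\to0 .
\]
In particular $\sigma^2(\widehat Q_n)\to\sigma^2(Q)$.
\end{thm}

For instance, fix a compact set of affine maps with $\|\rho_A\|_{\mathcal L}<1$, and constants $L,\kappa>0$. One may take for $\mathfrak M$ the ranges of all $L$-Lipschitz maps $v\mapsto A_v$ from $[0,1]^d$ into this set such that the $(4d+1)$-th singular value of $\rho_v-\rho_w$ is at least $\kappa\|v-w\|$. This family is compact by the Arzel\`a--Ascoli theorem. We make no claim about rates of convergence or about the cost of computing $\widehat\theta_n$.

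We can now answer the question of the introduction.

\begin{cor}\label{cor:coding}
Let \eqref{eq:carh} define a model that satisfies Assumptions \ref{ass:main}.
\begin{enumerate}
\item Let a second covariate $V'$ and coding $(a',\rho')$ define an equivalent model as in Theorem \ref{thm:main}(2). Suppose that $V_0$ and $V'_0$ have compact supports on which the codings are continuous and one-to-one. Then there is a homeomorphism $h$ between these supports such that
\[
 (h(V_k),k\in\Z)\eqd(V'_k,k\in\Z),\qquad a'_{h(v)}=a_v,\qquad\rho'_{h(v)}=\rho_v .
\]
\item Let $U$ be a candidate covariate such that $(U,V)$ is independent of the noise. Every measurable family $(B_u)$ of affine maps satisfies
\[
 \E\|Z_1-B_{U_1}(Z_0)\|^2\ge\sigma^2(Q),
\]
with equality if and only if $B_{U_1}=A_1$ almost surely.
\end{enumerate}
\end{cor}

The covariate is therefore unique up to a change of coordinates. A proposed coding of the exogenous information captures the regime exactly when its best \carh{} predictor reaches the error $\sigma^2(Q)$, and Theorem \ref{thm:cons} estimates this benchmark from the curves alone.

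\section{Examples}\label{sec:examples}

\paragraph{A scalar covariate} On $H=L^2[0,1]$, let
\[
 \rho_vz(t)=\kappa\int_0^1e^{-v|t-s|}z(s)\,ds,
\]
with $0<\kappa<1$ and $v$ in a compact subinterval of $(0,\infty)$, and let $v\mapsto a_v$ be Lipschitz. We have $(\rho_vz)''=v^2\rho_vz-2\kappa vz$. If $v\ne w$ and $\rho_vz=\rho_wz$, it follows that $(v+w)\rho_vz=2\kappa z$. Since $\rho_v$ is compact, $\rho_v-\rho_w$ has a finite dimensional kernel and hence infinite rank. Conditions (R) hold for every regular noise and every stationary $V$.

\paragraph{A covariate that is a curve} Let $\mathcal Vz(t)=\int_0^tz(s)\,ds$ and $\rho_vz(t)=v(t)\,\mathcal Vz(t)$. The curve $v$ ranges over a closed ball of the H\"older space $C^s[0,1]$, with $\|v\|_\infty\le1$. Take a constant mean and Brownian noise, so that $C=\mathcal V\mathcal V^*$. The size condition holds with $\beta=1/s$.

If $v\ne w$, then $|v-w|$ is bounded below on some interval, and the $k$-th singular value of $\mathcal V^2$ on that interval is of order $k^{-2}$. Hence $(\rho_v-\rho_w)C^{1/2}\notin\K_{1/2}$, and (S) holds with $p=1/2$ as soon as $s>3/2$. Here $\rho_vz$ belongs to the Cameron--Martin space of the noise, so the transition laws of different regimes are mutually absolutely continuous. No single transition reveals its regime, yet the law of the hidden sequence of curves is identified.

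\paragraph{Vector autoregressions} Let $H=\R^N$, let the noise have a density, and let $\rho_v=\rho^{(0)}+v\rho^{(1)}$ be contractions for $v$ in a compact interval. With a Lipschitz mean, Theorem \ref{thm:main} applies when $\rank\rho^{(1)}\ge5$. With a constant mean and $0$ in the support of the noise, Theorem \ref{thm:const} applies when $\rank\rho^{(1)}\ge3$. It then shows that the linear form of the family is itself determined by the law of $Z$.

\appendix

\section{Linear operators and measures in Hilbert spaces}\label{sec:lops}

The singular values of $T\in\mathcal L$ are $s_k(T)=\inf\{\|T-T'\|_{\mathcal L}:\rank T'<k\}$. They are continuous in $T$, and $\rank T\ge k$ if and only if $s_k(T)>0$. The class $\K_p=\{T:\sum_ks_k(T)^p<\infty\}$ is a vector space for every $p>0$. The sequence $s_k(TP_N)$ is nondecreasing in $N$. It is eventually positive if $\rank T\ge k$, and it tends to $s_k(T)$ if $T$ is compact.

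Suppose that $s_k(TP_N)\ge\tau>0$, and let $\Pi$ project $H_N$ on the first $k$ right singular vectors of $TP_N$. Then $\|Tt\|\ge\tau\|\Pi t\|$ on $H_N$. Hence, for every $b\in H$,
\begin{equation}\label{eq:slab}
 \{\Pi t:\ t\in H_N,\ \|Tt+b\|\le\delta\}\ \text{ lies in a $k$-dimensional ball of radius }2\delta/\tau .
\end{equation}
A $k$-dimensional ball of radius $r$ has volume at most $(\sqrt{2\pi e}\,r/\sqrt k)^k$.

We use three results on measures.
\begin{enumerate}
\item \emph{Densities of projections} \cite[Theorem 1.1]{rv}. If a random vector in $\R^N$ has independent coordinates with densities bounded by $K$, then its orthogonal projection on any $k$-dimensional subspace has a density bounded by $(c_0K)^k$, where $c_0$ is an absolute constant.
\item \emph{Gluing} \cite[Chapter 1]{villani}. If $(U,Y)$ and $(U',Y')$ take values in Polish spaces and $Y\eqd Y'$, then both pairs can be realized on one probability space with $Y=Y'$.
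\item \emph{Wasserstein convergence} \cite[Chapter 6]{villani}. Convergence in $W_2$ is equivalent to weak convergence together with uniform integrability of the squared norm.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

The exceptional sets below are projections of Borel subsets of Polish spaces. They are therefore universally measurable, and Fubini's theorem applies to them.

\subsection*{Auxiliary results}

\begin{lem}\label{lem:zero}
Let $X$ be regular. Let $\Phi:H\to\mathbb C$ be continuous, and real analytic on every translate of every $H_N$. If $\Prob(\Phi(X)=0)>0$, then $\Phi\equiv0$. In particular, a nonzero affine map almost surely does not vanish at $X$.
\end{lem}

\begin{proof}
Let $E_N$ be the set of zeros $z$ of $\Phi$ such that $\Phi$ is not identically zero on $z+H_N$. By analyticity, $E_N$ meets each translate of $H_N$ in a Lebesgue null set, so $X$ almost surely avoids $\bigcup_NE_N$. Hence there is a point $z$ such that $\Phi$ vanishes on $z+H_N$ for all $N$. The union of these sets is dense in $H$.
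\end{proof}

\begin{lem}\label{lem:trans}
Let $\F$ be a compact set of affine maps.
\begin{enumerate}
\item If $\dim\F\le D$ and $X$ is regular, then almost surely every $F\in\F$ with $F(X)=0$ satisfies $\rank\rho_F\le D$.
\item Let $\beta$, $p$ and $Q$ be as in (S). If $\ln\Nc(\F,\delta)=O(\delta^{-\beta})$ and the law of $X$ is a mixture of translates of $Q$, then almost surely every $F\in\F$ with $F(X)=0$ satisfies $\rho_FC^{1/2}\in\K_p$.
\end{enumerate}
\end{lem}

\begin{proof}
We use repeatedly that any subset of $\F$ is covered by $\Nc(\F,\delta/2)$ balls of radius $\delta$ centered in that subset.

1. Put $k=\lfloor D\rfloor+1$ and $\F_N=\{F\in\F:s_k(\rho_FP_N)\ge1/N\}$. Every member of $\F$ of rank greater than $D$ lies in some $\F_N$. Fix $N$, $x\in H$ and $r>0$, and cover $\F_N$ as above.

Suppose that $t\in H_N$, $\|t\|\le r$ and $F(x+t)=0$ for some $F\in\F_N$. Then one of the centers $F_0$ satisfies $\|F_0(x+t)\|\le(1+\|x\|+r)\delta$. By \eqref{eq:slab}, the points $t$ in the ball of radius $r$ with this property form a set of Lebesgue measure $O(\delta^k)$, uniformly in $F_0$. Since $k>D$, we have $\delta^k\Nc(\F,\delta/2)\to0$. So the zeros of the members of $\F_N$ meet $x+H_N$ in a null set, and $X$ almost surely avoids them.

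2. It suffices to treat $X=x+\epsilon_0$ with $x$ fixed. The assumption on $p$ reads $1/p<1/\beta+1/2$. Choose $\gamma$ strictly between these two numbers, and put
\[
 \F_k=\{F\in\F:s_k(\rho_FC^{1/2})>k^{-\gamma}\}.
\]
For $F_0\in\F_k$, choose $N$ with $s_k(\rho_{F_0}C^{1/2}P_N)>k^{-\gamma}$ and condition on $(\xi_j)_{j>N}$. By \eqref{eq:slab} and the bound on densities of projections,
\[
 \Prob(\|F_0(X)\|\le\delta)\le(c_1\delta\,k^{\gamma-1/2})^k\qquad(\delta>0),
\]
where $c_1$ depends only on the bound for the densities of the $\xi_j$. Now cover $\F_k$ by at most $e^{c_2k}$ balls of radius $k^{-1/\beta}$ centered in $\F_k$. For every $r>0$,
\[
 \Prob\bigl(\|X\|\le r,\ F(X)=0\text{ for some }F\in\F_k\bigr)\le\bigl(e^{c_2}c_1(1+r)\,k^{\gamma-1/2-1/\beta}\bigr)^k .
\]
The right side is summable in $k$. By the Borel--Cantelli lemma, almost surely every $F$ that vanishes at $X$ has $s_k(\rho_FC^{1/2})\le k^{-\gamma}$ for all large $k$. Since $\gamma p>1$, this gives $\rho_FC^{1/2}\in\K_p$.
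\end{proof}

\begin{lem}\label{lem:cancel}
Let $\nu,\nu',G,G'$ be laws on $H$, where $\nu$ and $\nu'$ have bounded support. If $\nu*G=\nu'*G$, then $\nu=\nu'$. If $\nu*G=\nu*G'$, then $G=G'$.
\end{lem}

\begin{proof}
Restrict the characteristic functions to a line through the origin. Those of $\nu$ and $\nu'$ are entire, and that of $G$ does not vanish near the origin. This gives the first claim. The zeros of the characteristic function of $\nu$ on the line are isolated, so the second claim follows by continuity.
\end{proof}

\begin{lem}\label{lem:rigid}
Let $\M\subset\mathcal L$ be compact. Suppose either that $\dim\M\le d$, all nonzero differences in $\M$ have rank greater than $2d$, and $X$ is regular, or that (S) holds and the law of $X$ is a mixture of translates of $Q$. Then for each $B'\in\mathcal L$, almost surely no $B\in\M\setminus\{B'\}$ satisfies $BX=B'X$.
\end{lem}

\begin{proof}
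Apply Lemma \ref{lem:trans} to $\{B-B':B\in\M\}$. Almost surely, $BX=B'X$ implies $\rank(B-B')\le d$ in the first case and $(B-B')C^{1/2}\in\K_p$ in the second. By separation, at most one $B\in\M$ has this property. If that $B$ differs from $B'$, then $(B-B')X\ne0$ almost surely by Lemma \ref{lem:zero}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

Let $\I$ be the set of operators of rank at most $2d$ under (R), and the set of $\rho$ with $\rho C^{1/2}\in\K_p$ under (S). In both cases $\I$ is a countable union of closed sets. By separation, for each $B'\in\M'$ there is at most one $B\in\M$ with $\rho_B-\rho_{B'}\in\I$. Call it $\psi(B')$. The graph of $\psi$ is a countable union of compact sets, so $\psi$ is Borel on a Borel domain. We give it a constant value elsewhere.

The main step concerns one transition, with side information $S$ in a Polish space. It does not require the regime to be independent of the regressor.

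\begin{prop}\label{prop:step}
Let $T=(S,X)$, $A\in\M$ and $\epsilon\sim Q$ be random, with $\epsilon$ independent of $(T,A)$. Suppose that the conditional law of $X$ given $A$ is a mixture of translates of $Q$. Let $T'=(S',X')$, $A'\in\M'$ and $\epsilon'\sim Q'$ be random, with $\epsilon'$ independent of $(T',A')$. Assume that
\[
 (T,A(X)+\epsilon)\eqd(T',A'(X')+\epsilon').
\]
Put $W=A'(X')-\psi(A')(X')$. Then $(T',\psi(A'))\eqd(T,A)$, the variable $W$ is independent of $(T',\psi(A'))$, and $\epsilon\eqd\epsilon'+W$. If $\M'$ satisfies the same separation condition as $\M$, then $W$ is constant.
\end{prop}

\begin{proof}
Call the laws of $(T,A)$ and $(T',A')$ the first and the second law.

\emph{Step 1: removing the noise.} Let $\nu_t$ be the conditional law of $A(X)$ given $T=t$, and let $\nu'_t$ be that of $A'(X')$ given $T'=t$. Both have bounded support, and $\nu_t*Q=\nu'_t*Q'$ for almost every $t$. Hence, for almost every pair $(t,\tilde t)$,
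\[
 \nu_t*\nu'_{\tilde t}*(Q*Q')=\nu'_t*\nu_{\tilde t}*(Q*Q').
\]
Lemma \ref{lem:cancel} gives $\nu_t*\nu'_{\tilde t}=\nu'_t*\nu_{\tilde t}$.

\emph{Step 2: a coupling.} Take an independent pair of variables with the first and second laws, and another independent pair with the second and first laws. By Step 1 they can be glued along the two values of $T$ and the sum of the two images. Reusing the letters, we obtain $T=(S,X)$, $\tilde T=(\tilde S,\tilde X)$, $A,\tilde A\in\M$ and $A',\tilde A'\in\M'$ on one probability space, such that
\begin{itemize}
\item[(a)] $(T,A)$ has the first law, $(\tilde T,\tilde A')$ has the second law, and they are independent;
\item[(b)] $(T,A')$ has the second law, $(\tilde T,\tilde A)$ has the first law, and they are independent;
\item[(c)] $A(X)+\tilde A'(\tilde X)=A'(X)+\tilde A(\tilde X)$.
\end{itemize}

\emph{Step 3: matching the regimes.} Condition on $(A,\tilde A',\tilde X)$. By (a), the law of $X$ is still a mixture of translates of $Q$. The affine maps
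\[
 z\mapsto A(z)-B'(z)+\tilde A'(\tilde X)-B(\tilde X),\qquad(B',B)\in\M'\times\M,
\]
now form a fixed family, which is a Lipschitz image of $\M'\times\M$. Its dimension is at most $2d$ under (R), and its entropy is $O(\delta^{-\beta})$ under (S). By (c), the member indexed by $(A',\tilde A)$ vanishes at $X$. Lemma \ref{lem:trans} holds for all members simultaneously, so $\rho_A-\rho_{A'}\in\I$ almost surely. That is, $A=\psi(A')$.

In the same way, conditioning on $(\tilde A,A',X)$ and using (b) gives $\tilde A=\psi(\tilde A')$. The identity $A=\psi(A')$ proves the first claim.

\emph{Step 4: the remainder.} By (c) and Step 3, we may define
\begin{equation}\label{eq:W}
 W_0=A'(X)-\psi(A')(X)=\tilde A'(\tilde X)-\psi(\tilde A')(\tilde X).
\end{equation}
The first expression is a function of $(T,A')$. By (b), $W_0$ is thus independent of $(\tilde T,\tilde A)=(\tilde T,\psi(\tilde A'))$. Since $(\tilde T,\tilde A')$ has the second law, the second expression in \eqref{eq:W} shows that $W$ is independent of $(T',\psi(A'))$ in the original variables. If $R$ is the law of $W$, it follows that $\nu'_t=\nu_t*R$. So $\nu_t*Q=\nu_t*R*Q'$, and Lemma \ref{lem:cancel} gives $Q=R*Q'$.

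Finally, suppose that $\M'$ is separated. Then $\rho_A-\rho_{A'}\in\I$ also makes $A'$ a Borel function of $A$. By \eqref{eq:W}, $W_0$ is a function of $(T,A)$ and also a function of $(\tilde T,\tilde A')$. These are independent by (a), so $W_0$ is constant.
\end{proof}

\emph{Proof of 1.} We show by induction on $m\ge0$ that
\begin{equation}\label{eq:ind}
 \bigl((Z'_k)_{k\le0},\psi(A'_1),\dots,\psi(A'_m)\bigr)\eqd\bigl((Z_k)_{k\le0},A_1,\dots,A_m\bigr).
\end{equation}
For $m=0$ this follows from the equivalence of the models. Assume it for $m-1$ and shift time by one. This gives $(S',Z'_0,Z'_1)\eqd(S,Z_0,Z_1)$, where
\[
 S=\bigl((Z_k)_{k<0},A_2,\dots,A_m\bigr),\qquad S'=\bigl((Z'_k)_{k<0},\psi(A'_2),\dots,\psi(A'_m)\bigr).
\]
By \eqref{eq:series}, $\epsilon_1$ is independent of $(S,Z_0,A_1)$, and likewise in the second model. Moreover $Z_0=A_0(Z_{-1})+\epsilon_0$, where $\epsilon_0$ is independent of $(A_0(Z_{-1}),A_1)$. So Proposition \ref{prop:step} applies with $X=Z_0$ and $A=A_1$, and it yields \eqref{eq:ind} for $m$.

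By stationarity, $(\psi(A'_k))$ has law $\Lambda$. The proposition also gives $Q=Q'*R$, where $R$ is the law of $W=A'_1(Z'_0)-\psi(A'_1)(Z'_0)$. This variable is square integrable, and it is centered because $Q$ and $Q'$ are. Hence
\begin{equation}\label{eq:var}
 \sigma^2(Q)=\sigma^2(Q')+\E\|W\|^2 .
\end{equation}

\emph{Proof of 2.} In case (a), \eqref{eq:var} gives $W=0$ and so $Q'=Q$. Then $Z'_0$ is regular given $A'_1$, and the affine map $A'_1-\psi(A'_1)$ vanishes at $Z'_0$. By Lemma \ref{lem:zero}, $A'_1=\psi(A'_1)$ almost surely, whence $\Lambda'=\Lambda$.

In case (b), $W$ is constant and centered, so (a) holds. In case (c), item 1 applies in both directions, and again (a) holds. \qed

\subsection*{Proof of Theorem \ref{thm:const}}

In both models the mean is $\E Z_0$, so we may assume that it is zero and that the regimes are linear. By \eqref{eq:series}, $\|Z_0\|\le\sum_jM_\rho^j\|\epsilon_{-j}\|$. Given $\delta>0$, a remote enough tail of this series is less than $\delta/2$ with positive probability. The finitely many other terms are independent of that tail, and their sum is less than $\delta/2$ with positive probability because $0$ is in the support of $Q$. So $\Prob(\|Z_0\|<\delta)>0$.

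The conditional law of $Z_1$ given $\|Z_0\|<\delta$ is within $W_2$-distance $\delta$ of $Q$, and for the same reason within $\delta$ of $Q'$. Letting $\delta\to0$ gives $Q'=Q$.

We now repeat the induction \eqref{eq:ind} with $\psi$ replaced by the identity. At each step, Lemma \ref{lem:cancel} removes the common noise and gives
\[
 (S,Z_0,A_1Z_0)\eqd(S',Z'_0,A'_1Z'_0).
\]
Glue the two models so that these triples coincide. Given $A'_1$, the law of $Z_0=Z'_0$ is a mixture of translates of $Q'=Q$. Since $A_1\in\M$ and $A_1Z_0=A'_1Z_0$, Lemma \ref{lem:rigid} gives $A_1=A'_1$ almost surely. This completes the step, and so $\Lambda'=\Lambda$. Only boundedness and separability of the second regime set were used. \qed

\subsection*{Proof of Theorem \ref{thm:iid}}

Put $\Phi(u,z)=\E e^{i\langle u,\eta+\rho z\rangle}$, and define $\Phi'$ likewise. For fixed $u$, the two functions agree at $z=X$ almost surely. As the operators are bounded, Lemma \ref{lem:zero} applies to their difference. Hence
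\begin{equation}\label{eq:fourier}
 \E\bigl[e^{i\langle u,\eta\rangle}e^{i\langle\rho^*u,z\rangle}\bigr]=\E\bigl[e^{i\langle u,\eta'\rangle}e^{i\langle\rho'^*u,z\rangle}\bigr]\qquad\text{for all }u,z\in H .
\end{equation}
Replacing $(u,z)$ by $(tu,z/t)$ and letting $t\to0$ shows that $\rho^*u\eqd\rho'^*u$ for every $u$.

Let $U$ be Gaussian with a one-to-one covariance and independent of everything else. The set $\M^*$ of adjoints has the same dimension and the same ranks of differences as $\M$. Almost surely $\rho'^*U\in\{B^*U:B\in\M\}$. Conditioning on $\rho'$ and applying Lemma \ref{lem:rigid} to $\M^*$ shows that $\rho'\in\M$ almost surely.

Next apply Lemma \ref{lem:trans} to $\M^*-\M^*$, whose dimension is at most $2d$. For almost every value $u$ of $U$, the map $B\mapsto B^*u$ is one-to-one on $\M$, hence a homeomorphism onto its range. For such $u$, \eqref{eq:fourier} and uniqueness of Fourier transforms in $z$ give
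\[
 \E\bigl[e^{i\langle u,\eta\rangle}g(\rho)\bigr]=\E\bigl[e^{i\langle u,\eta'\rangle}g(\rho')\bigr]
\]
for every continuous function $g$ on $\M$. These $u$ are dense, so the identity holds for all $u$. It determines the joint law. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

With i.i.d.\ regimes $Z$ is a Markov chain, and its stationary law is the limit of the laws of the chain started at $0$. Two such models with the same noise are therefore equivalent if $A_1z\eqd A'_1z$ for every $z$. Let $O(\vartheta)$ be the rotation of $\R^2$ by the angle $2\pi\vartheta$, and let $J$ be a fixed reflection.

\emph{Proof of 1.} Take $A_1=\frac12O(\vartheta)$ and $A'_1=\frac12O(\vartheta)J$, with $\vartheta$ uniform on $[0,1]$. Both $A_1z$ and $A'_1z$ are uniform on the circle of radius $\|z\|/2$. The difference of two distinct rotations is invertible. To place the example in a larger space, extend the operators by zero.

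\emph{Proof of 2.} By the first item, the choice between a rotation and a reflection cannot be seen. We use these invisible choices to record earlier angles many times over, which separates the regimes without changing the transition law.

Let $H=\bigoplus_{j\ge1}\R^2$ and $p_0=2\beta/(2+\beta)<2$. Put
\[
 r_j=\tfrac12j^{-1/\beta},\qquad\lambda_j=j^{-1}\{\ln(j+1)\}^{-2/p_0}.
\]
Then $\sum_j\lambda_j<\infty$. We take Gaussian noise with covariance $C=\bigoplus_j\lambda_jI_2$.

Let $\omega=(\omega_{i,l})_{i,l\ge1}$ be an array of independent fair bits, and set $\vartheta_i=\sum_l\omega_{i,l}2^{-l}$. Enumerate the pairs $(i,l)$ by $n=n(i,l)\ge1$ and define the disjoint sets
\[
 I_{i,l}=\{j>i:\ j\equiv2^{n-1}\ (\mathrm{mod}\ 2^n)\}.
\]
Put $b_j=\omega_{i,l}$ if $j\in I_{i,l}$, and $b_j=0$ if $j$ lies in none of these sets. The two families of regimes are
\[
 \rho_\omega=\bigoplus_jr_jO(\vartheta_j)J^{b_j},\qquad\rho'_\omega=\rho_\omega\bigoplus_jJ .
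\]
These operators are compact, have norm $1/2$, and depend continuously on $\omega$. So their ranges $\M$ and $\M'$ are compact. They are disjoint, because $b_1=0$ makes the first blocks have determinants of opposite signs.

\emph{Equivalence.} Fix $z=(z_j)$. The bit $b_j$ and the first $j-1$ blocks of $\rho_\omega z$ depend only on the rows $i<j$ of $\omega$. The angle $\vartheta_j$ is uniform and independent of these rows. Hence the blocks of $\rho_\omega z$ are independent and uniform on the circles of radii $r_j\|z_j\|$. This law depends only on the norms $\|z_j\|$, so $\rho'_\omega z\eqd\rho_\omega z$.

\emph{Size.} Put $m=(2\delta)^{-\beta}$. The blocks with $j>m$ have norm less than $\delta$. For $j\le m$, the possible values of block $j$ are covered by at most $c\,r_j/\delta=c(m/j)^{1/\beta}$ balls of radius $\delta$, with $c$ absolute. Thus
\[
 \ln\Nc(\M,\delta)\le\sum_{j\le m}\ln\bigl\{c(m/j)^{1/\beta}\bigr\}=O(m)=O(\delta^{-\beta}).
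\]

\emph{Separation.} Suppose that $\omega$ and $\tilde\omega$ differ at $(i,l)$. For every $j\in I_{i,l}$, one of the two $j$-th blocks is $r_j$ times a rotation and the other is $r_j$ times a reflection. Their difference has norm $2r_j$. Since $p_0(1/\beta+1/2)=1$,
\[
 \sum_ks_k\bigl((\rho_\omega-\rho_{\tilde\omega})C^{1/2}\bigr)^{p_0}\ge\sum_{j\in I_{i,l}}(2r_j\sqrt{\lambda_j})^{p_0}=\sum_{j\in I_{i,l}}\frac1{j\ln(j+1)}=\infty,
\]
because $I_{i,l}$ is an infinite arithmetic progression. So this operator lies in no $\K_p$ with $p\le p_0$. The isometry $\bigoplus_jJ$ commutes with $C$, so $\M'$ has the same size and separation properties. \qed

\subsection*{Proof of Theorem \ref{thm:cons}}

Write $\theta=(\Lambda,Q)$. The sequence $(A_k,\epsilon_k)$ is ergodic, being the product of an ergodic sequence and an i.i.d.\ one. So $Z$ is ergodic. By the ergodic theorem, almost surely $W_2(\widehat P_n^{(m)},P_\theta^{(m)})\to0$ for every $m$. Fix such an outcome. Then $D_n(\theta)\to0$, hence $D_n(\widehat\theta_n)\to0$, and therefore
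\begin{equation}\label{eq:fit}
 W_2(P^{(m)}_{\widehat\theta_n},P^{(m)}_\theta)\to0\qquad\text{for every }m .
\end{equation}

The union of the members of $\mathfrak M$ is compact, and on it $\|\rho_A\|_{\mathcal L}$ is bounded by a constant less than $1$. Under $\widehat\theta_n$, the regimes lie in this union and $\epsilon_2=Z_2-A_2(Z_1)$. By \eqref{eq:fit} with $m=2$, the laws $\widehat Q_n$ are thus tight, with uniformly integrable squared norm.

Every subsequence therefore has a further subsequence along which the fitted regime sets converge to some $\M'\in\mathfrak M$, the laws $\widehat\Lambda_n$ converge weakly to some $\Lambda'$, and the laws $\widehat Q_n$ converge in $W_2$ to some $Q'$. The law $\Lambda'$ is stationary with regime set $\M'$, and $Q'$ is centered.

The partial sums of \eqref{eq:series} are continuous functions of finitely many regimes and noise terms. The remainders tend to zero in mean, uniformly in $n$. Hence $P^{(m)}_{\widehat\theta_n}$ converges weakly to $P^{(m)}_{(\Lambda',Q')}$ along the subsequence. By \eqref{eq:fit}, the model $(\Lambda',Q')$ is equivalent to $\theta$, and Theorem \ref{thm:main}(2b) shows that it equals $\theta$. Every limit point is thus $\theta$, which proves the convergence. \qed

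\subsection*{Proof of Corollary \ref{cor:coding}}

\emph{Proof of 1.} By Theorem \ref{thm:main}, the two sequences of regimes have the same law. Each coding is a homeomorphism from the support of its covariate onto the support of $A_0$. Let $h$ be the first coding followed by the inverse of the second.

\emph{Proof of 2.} The noise $\epsilon_1$ is centered and independent of $(U_1,A_1,Z_0)$, so
\[
 \E\|Z_1-B_{U_1}(Z_0)\|^2=\sigma^2(Q)+\E\|(A_1-B_{U_1})(Z_0)\|^2 .
\]
Given $(U_1,A_1)$, the curve $Z_0$ is regular. By Lemma \ref{lem:zero}, the last term vanishes if and only if $B_{U_1}=A_1$ almost surely. \qed

\end{document}
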